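\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\N}{\mathcal N}
\newcommand{\Y}{\mathcal Y}
\newcommand{\YL}{\mathcal Y_{\mathrm L}}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\cl}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Sign reduction of cutting planes for the generalized maximal covering location problem: a complete classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized maximal covering location problem (GMCLP) asks for $p$ facilities that maximize the total weight of the covered customers, where weights may have either sign. Lv, Yu, Liang, Chen, and Dai proved that their two-customer inequalities give the same linear programming (LP) bound when only those whose signs agree with the weights are kept. We determine how far this \emph{sign reduction} extends. We group \emph{all} valid inequalities by their numbers of positive and negative customer coefficients, and list exactly the classes for which sign reduction holds. It holds for all valid inequalities on at most two customers, and for all those with at most one positive, or at most one negative, customer coefficient. It also holds for an exceptional three-customer class. For each class outside the list, including the inequalities on at most $k$ customers for any $k\ge3$, it can weaken the bound by an arbitrarily large factor. We obtain the corresponding classification under arbitrary side constraints, and show that polynomially separable classes in the list can improve the two-customer bound by an arbitrarily large factor.

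\medskip\noindent\textbf{Keywords:} location $\cdot$ cutting planes $\cdot$ negative weights $\cdot$ multilinear polytope
\end{abstract}

\section{Introduction}

In the maximal covering location problem (MCLP) of Church and ReVelle \cite{CR74}, a prescribed number of facilities is opened so as to cover customers of the largest total weight. When the facilities are obnoxious, all weights are negative and one obtains the minimal covering location problem (MinCLP). The generalized maximal covering location problem (GMCLP) of Berman et al.\ \cite{BDW09} admits weights of both signs.

The standard mixed integer programming (MIP) formulation of the GMCLP has a weak linear programming (LP) relaxation. Lv et al.\ \cite{Lv24} strengthened it with two-customer inequalities, one for each ordered pair of customers. Their main structural result \cite[Theorem 5.2]{Lv24} says that the bound is unchanged if one keeps only the pairs made of a customer with a nonnegative weight and a customer with a negative weight. Their separation routine is built on this fact.

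The constraints of the model can be restricted by sign for a simple reason: the objective pushes each customer variable in one direction. For cutting planes this reasoning fails, since two cuts with the wrong signs may add up to a useful one. In this paper, we ask for which classes of cutting planes the restriction is still harmless.

\subsection{Contributions and outlines}

We say that an inequality has type $(a,b)$ if it has $a$ positive and $b$ negative coefficients on the customer variables. Its coefficients on the facility variables are arbitrary. The two-customer inequalities form one particular family of type $(1,1)$. Our contributions are as follows.
\begin{itemize}
\item We characterize the downward closed sets of types for which sign reduction holds for the family of \emph{all} valid inequalities of these types (Theorem~\ref{thm:main}). Besides extending \cite[Theorem 5.2]{Lv24} to much larger families, this shows that there is no further extension of this form.
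\item We solve the same problem when side constraints on the facilities are allowed (Theorem~\ref{thm:side}). The two answers differ, because the cardinality constraint alone leaves room for exceptional classes.
\item We show that, up to one redundant type, the classes in our list give different bounds, with unbounded ratios. We determine which of these bounds can be computed in polynomial time unless P${}={}$NP, and give an explicit formulation for the strongest bound obtainable from inequalities of type $(1,1)$.
\end{itemize}

Section~\ref{sec:form} states the main results. Sections~\ref{sec:closed} and~\ref{sec:exc} prove that the listed classes admit sign reduction, and Section~\ref{sec:limits} proves that no others do. Section~\ref{sec:strength} treats strength and separation, and Section~\ref{sec:conc} concludes.

\subsection{Literature review}

After complementing all variables, the GMCLP is a binary polynomial optimization problem with a cardinality constraint. The two-customer inequalities then become the 2-link inequalities of Crama and Rodr\'iguez-Heck \cite{CRH17}. These have been generalized to flower and extended flower inequalities \cite{DK18,Kha23}, running intersection inequalities \cite{DK21}, and, most recently, spanning-tree inequalities \cite{DD26}. All of these have types $(1,b)$. Schutte and Walter \cite{SW24} showed that extended flower relaxations are preserved by projection, and their elimination step reappears in Corollary~\ref{cor:flower}. Chen, Dash, and G\"unl\"uk \cite{CDG} gave an extended formulation for two monomials under cardinality constraints.

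The signs of the objective have been used by Buchheim et al.\ \cite{BCR19} to characterize when the standard linearization is exact, and by Xu and Liberti \cite{XL24} to build hierarchies of sign-restricted certificates. We are not aware of earlier work that classifies when such a restriction preserves the bound.

Two of our tools are known. Lemma~\ref{lem:crit} is a version of the completion criterion for the positive sum property; see Hemmecke \cite{Hem03}. Proposition~\ref{prop:cycle} uses the classical derivation of odd cycle inequalities from triangle inequalities \cite{BM86,Pad89}. The closed classes below are analogues of classes of clauses preserved by resolution, such as the Horn, dual Horn, and bijunctive classes of Schaefer \cite{Sch78}. The main work lies in the exceptional class and in showing that the list is complete for the GMCLP itself.

\section{MIP formulation and classes of valid inequalities}\label{sec:form}

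\subsection{Problem formulation}

Let $\I$ be the set of facilities and $\J$ the set of customers. Customer $j$ has weight $w_j$ and is covered by the facilities in $\I_j\subseteq\I$. Let $\N=\{j:w_j<0\}$ and $1\le p\le|\I|$, and write $y(A)=\sum_{i\in A}y_i$. The formulation of \cite{BDW09} is
\begin{equation}\label{mip}
\begin{aligned}
z=\max\bigl\{w^\top x:\ &y(\I)=p,\quad x_j\le y(\I_j)\ \ (j\in\J\setminus\N),\\
&y_i\le x_r\ \ (r\in\N,\ i\in\I_r),\quad x,y\text{ binary}\bigr\}.
\end{aligned}
\end{equation}
Let $\Y=\{y\in\{0,1\}^\I:y(\I)=p\}$ and $\YL=\operatorname{conv}\Y$. We identify a point of $\Y$ with its set of open facilities. In a problem with \emph{side constraints}, $\Y$ is replaced by a nonempty subset, and $\YL$ by the convex hull of that subset.

An inequality $\alpha^\top x\le\ell(y)$, with $\ell$ affine, is \emph{valid} if it holds whenever $y\in\Y$ and $x_j=\min\{1,y(\I_j)\}$ for all $j$. Adding valid inequalities to \eqref{mip} does not change $z$. For disjoint $K^+,K^-\subseteq\J$, the inequality is \emph{supported on} $(K^+,K^-)$ if $\alpha_j\ge0$ on $K^+$, $\alpha_j\le0$ on $K^-$, and $\alpha_j=0$ elsewhere. It is \emph{aligned} if it is supported on $(\J\setminus\N,\N)$.

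For a probability distribution $\mu$ on $\Y$ and $A\subseteq\I$, let $x_A(\mu)$ be the probability that some facility of $A$ is open, and put $x_j(\mu)=x_{\I_j}(\mu)$.

\begin{observation}\label{obs}
A point $(x,y)$ satisfies all valid inequalities supported on $(K^+,K^-)$ if and only if some distribution $\mu$ with mean $y$ has $x_j(\mu)\ge x_j$ on $K^+$ and $x_j(\mu)\le x_j$ on $K^-$.
\end{observation}
\noindent Indeed, the points with the second property form a polyhedron, and the inequalities that hold on this polyhedron are exactly the valid ones supported on $(K^+,K^-)$.

\subsection{Sign reduction}

The \emph{type} of $\alpha^\top x\le\ell(y)$ is $(a,b)$, where $\alpha$ has $a$ positive and $b$ negative entries. A \emph{class} is a downward closed set $\T\subseteq\mathbb Z_+^2$ containing $(1,0)$ and $(0,1)$. Angle brackets denote the smallest class containing the given types, and an entry $\infty$ stands for all values. For example, $\cl{(1,\infty)}=\{(a,b):a\le1\}$.

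For $y\in\YL$, let $z_\T(y)$ be the maximum of $w^\top x$ over the $x\in[0,1]^\J$ such that $(x,y)$ satisfies all valid inequalities with types in $\T$. Define $z^\pm_\T(y)$ in the same way, using only the aligned ones. Let $z_\T$ and $z^\pm_\T$ be the maxima of these functions over $\YL$. Both relaxations include the linear constraints of \eqref{mip}, and $z\le z_\T\le z^\pm_\T$. We say that $\T$ \emph{admits sign reduction} if $z_\T=z_\T^\pm$ for every instance.

\begin{theorem}\label{thm:main}
A class admits sign reduction for the GMCLP if and only if it is one of the following, where $k\in\{1,2,\dots,\infty\}$:
\begin{itemize}
\item[(i)] $\cl{(k,0)}$, $\cl{(k,0),(1,1)}$, or $\cl{(\infty,1)}$;
\item[(ii)] $\cl{(0,k)}$, $\cl{(0,k),(1,1)}$, or $\cl{(1,\infty)}$, each with or without the extra type $(2,0)$;
\item[(iii)] $\T^*=\cl{(3,0),(1,1),(0,2)}$;
\item[(iv)] $\mathbb Z_+^2$.
\end{itemize}
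For these classes, $z_\T(y)=z_\T^\pm(y)$ for every $y\in\YL$. For any other class and any $M>0$, there is an instance with nonzero weights and $z^\pm_\T\ge Mz_\T>0$.
\end{theorem}

In particular, the valid inequalities on at most $k$ customers admit sign reduction for $k\le2$ and for no finite $k\ge3$. Since the equality holds for each $y$, it persists after branching on facilities.

Call $\T$ \emph{closed} if
\[
(a,b),(c,d)\in\T\ \text{ and }\ b,c\ge1\quad\Longrightarrow\quad(a+c-1,\,b+d-1)\in\T .
\]

\begin{theorem}\label{thm:side}
A class admits sign reduction for the GMCLP with arbitrary side constraints if and only if it is closed.
\end{theorem}

The classes in (i) and (iv), those in (ii) without the extra type, and $\{(a,b):a+b\le2\}$ are closed. The class $\T^*$ is not, since $(0,2)$ and $(3,0)$ produce $(2,1)$.

\section{Closed classes}\label{sec:closed}

We regard an inequality as the vector of coefficients of $(\alpha,\ell)$. Suppose that $x_j$ has coefficient $\alpha_j>0$ in $g$ and $\alpha'_j<0$ in $g'$. Then $|\alpha'_j|g+\alpha_jg'$ is a \emph{resolvent} of $g$ and $g'$. A nonnegative combination of inequalities is \emph{conformal} if no $x_j$ occurs with both signs among those with positive multipliers.

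\begin{lemma}\label{lem:crit}
Let $\F$ be a finite family of valid inequalities implying $0\le x\le1$. Suppose that every resolvent of two members is a conformal combination of members. Then, for each $y\in\YL$, the maximum of $w^\top x$ subject to $\F$ equals the maximum subject to the aligned members of $\F$.
\end{lemma}
\begin{proof}
Fix $y$, and let $v$ be the first maximum. By LP duality, some nonnegative combination of $\F$ is an inequality $w^\top x\le\ell(\cdot)$ with $\ell(y)=v$. Write $\|g\|=\sum_j|\alpha_j|$. Among all representations $\sum_{g\in\F}\lambda_gg$ of this inequality with $\lambda\ge0$, choose one that minimizes $\sum_g\lambda_g\|g\|$. The minimum is attained, since this is a feasible and bounded LP.

Suppose that the representation is not conformal. Then two members $g,g'$ with positive multipliers have a resolvent $h=\beta g+\beta'g'$, and $\|h\|<\beta\|g\|+\beta'\|g'\|$. Decrease $\lambda_g$ and $\lambda_{g'}$ by $\varepsilon\beta$ and $\varepsilon\beta'$, and add $\varepsilon$ times a conformal representation of $h$. The added part costs exactly $\varepsilon\|h\|$, so the total cost decreases, a contradiction.

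Hence the representation is conformal. Its coefficient vectors add up to $w$, so all members used are aligned. They alone imply $w^\top x\le v$ at $y$.
\end{proof}

The valid inequalities supported on a given $(K^+,K^-)$ form a polyhedral cone. Let $\F_\T$ consist of finitely many generators of each such cone with $(|K^+|,|K^-|)\in\T$. Its members have types in $\T$, and every valid inequality with type in $\T$ is a conformal combination of them.

\begin{proposition}\label{prop:closed}
If $\T$ is closed, then $z_\T(y)=z^\pm_\T(y)$ for all $y\in\YL$. This holds with any nonempty $\Y\subseteq\{0,1\}^\I$.
\end{proposition}
\begin{proof}
A resolvent of valid inequalities of types $(a,b)$ and $(c,d)$ is valid, and its type is componentwise at most $(a+c-1,b+d-1)$. So Lemma~\ref{lem:crit} applies to $\F_\T$.
\end{proof}

The lemma also applies to explicit families. Consider the extended flower inequalities
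\begin{equation}\label{flower}
x_j\le x(R)+y\Bigl(\I_j\setminus\bigcup_{r\in R}\I_r\Bigr),\qquad j\in\J,\ R\subseteq\J\setminus\{j\}.
\end{equation}
For $|R|=1$, these are the two-customer inequalities, and the case $k=1$ below is \cite[Theorem 5.2]{Lv24}.

\begin{corollary}\label{cor:flower}
Let $k\in\{1,\infty\}$. Adding all inequalities \eqref{flower} with $|R|\le k$ to the LP relaxation of \eqref{mip} gives the same bound as adding only those with $j\notin\N$ and $R\subseteq\N$.
\end{corollary}
\begin{proof}
Let $\F$ consist of \eqref{flower} for $0\le|R|\le k$, all inequalities $y_i\le x_j$ with $i\in\I_j$, and the bounds on $x$ and $y$. The resolvent of \eqref{flower} for $(j,R)$ and $(q,R')$, with $q\in R$, is the inequality for $(j,(R\setminus\{q\})\cup R')$ plus nonnegativity constraints. If $j\in R'$, it is just a sum of nonnegativity constraints. The resolvent of $y_i\le x_j$ and \eqref{flower} is a sum of nonnegativity constraints and at most one inequality $y_i\le x_r$ with $r\in R$. Resolvents involving a bound are sums of bounds. None of these sums has a cancellation in $x$, so Lemma~\ref{lem:crit} applies. The aligned members of $\F$ all belong to the smaller LP, and $\F$ implies the larger one.
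\end{proof}

\section{Exceptional classes}\label{sec:exc}

In this section there are no side constraints, and all distributions are on $p$-subsets of $\I$.

\subsection{The type $(2,0)$}

Every distribution $\mu$ with mean $y$ satisfies $x_A(\mu)\le\min\{1,y(A)\}$. This bound can be attained for two sets at once.

\begin{lemma}\label{lem:two}
For $y\in\YL$ and $A,B\subseteq\I$, there is a distribution $\mu$ with mean $y$ whose sets $U$ satisfy $\lfloor y(C)\rfloor\le|U\cap C|\le\lceil y(C)\rceil$ for $C\in\{A,B\}$. In particular, $x_C(\mu)=\min\{1,y(C)\}$ for both sets.
\end{lemma}
\begin{proof}
List the facilities of $A\setminus B$, $A\cap B$, and $B\setminus A$ in this order, followed by the rest. Then $A$, $B$, and $\I$ are intervals. So the stated bounds, the cardinality constraint, and the unit box form a totally unimodular system, which $y$ satisfies.
\end{proof}

By Observation~\ref{obs}, a valid inequality of type $(2,0)$ therefore follows from $y\in\YL$ and the constraints $x_j\le1$ and $x_j\le y(\I_j)$ of its two customers. These are aligned whenever the inequality is. Thus adding the type $(2,0)$ to a class changes neither $z_\T(y)$ nor $z^\pm_\T(y)$.

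\subsection{The class $\T^*$}

Fix $y\in\YL$, $S\subseteq\I$, and $\theta\in[0,1]$, and let $\rho=1-\theta$. For $t\in\mathbb R^\I$, write $s=y-t$, and define
\begin{gather*}
Z=\{t:\ 0\le t_i\le\rho,\ 0\le s_i\le\theta\ \ (i\in\I),\quad t(\I)=p\rho,\quad t(S)=0\},\\
f_A(t)=\min\{\rho,t(A)\}+\min\{\theta,s(A)\}.
\end{gather*}

\begin{lemma}\label{lem:split}
(i) If $\mu$ has mean $y$ and $x_S(\mu)\le\theta$, then some $t\in Z$ has $x_A(\mu)\le f_A(t)$ for all $A$.

(ii) For $t\in Z$ and $A,B\subseteq\I$, let $\nu$ and $\nu'$ be given by Lemma~\ref{lem:two} for $t/\rho$ and $s/\theta$. Let $\mu_t=\rho\nu+\theta\nu'$, omitting a term of weight zero. Then $\mu_t$ has mean $y$, and $x_S(\mu_t)\le\theta$, $x_A(\mu_t)=f_A(t)$, $x_B(\mu_t)=f_B(t)$.
\end{lemma}
\begin{proof}
For (i), write $\mu=\rho\nu+\theta\nu'$ with $\nu$ concentrated on sets that miss $S$, and let $t$ be $\rho$ times the mean of $\nu$. Part (ii) is immediate from Lemma~\ref{lem:two}.
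\end{proof}

Given $t\in Z$, call $k$ a \emph{donor} if $t_k>0$ and $s_k<\theta$. Call $i$ a \emph{receiver} if $i\notin S$, $t_i<\rho$, and $s_i>0$. A \emph{transfer} moves a sufficiently small amount of $t$ from a donor to a receiver, and stays in $Z$. The function $f_A$ is a concave function of $t(A)$ alone, and it reacts to transfers as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Transfer & raises $f_A$ exactly when & lowers $f_A$ exactly when\\
\hline
from $\I\setminus A$ into $A$ & $t(A)<\rho$ and $s(A)>\theta$ & $t(A)\ge\rho$ and $s(A)\le\theta$\\
from $A$ into $\I\setminus A$ & $t(A)>\rho$ and $s(A)<\theta$ & $t(A)\le\rho$ and $s(A)\ge\theta$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:exchange}
Let $A,B,D\subseteq\I$. Let $\mu_A,\mu_B$ have mean $y$, with $x_S(\mu_A)\le\theta$ and $x_S(\mu_B)\le\theta$. Then there are distributions $\mu,\mu'$ with mean $y$ such that
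\[
x_A(\mu)\ge x_A(\mu_A),\qquad x_B(\mu)\ge x_B(\mu_B),\qquad x_D(\mu)\ge x_D(\mu'),\qquad x_S(\mu')\le\theta .
\]
\end{lemma}
\begin{proof}
Choose $t\in Z$ maximizing $f_B$ and, subject to this, $f_A$. Let $\mu'=\mu_t$. By Lemma~\ref{lem:split}, $x_S(\mu')\le\theta$ and $x_B(\mu')\ge x_B(\mu_B)$. If $t$ maximizes $f_A$ on $Z$, then $\mu=\mu'$ works.

Otherwise, take $t^*\in Z$ with $f_A(t^*)>f_A(t)$. Then $0<\theta<1$, since $Z$ is a single point for $\theta\in\{0,1\}$. By the choice of $t$,
\begin{equation}\label{lex}
\text{every transfer that raises $f_A$ lowers $f_B$.}
\end{equation}
Let $W=\I\setminus(A\cup B)$. There are two cases.

\emph{Case 1: $t^*(A)>t(A)$.} By concavity, $t(A)<\rho$ and $s(A)>\theta$. Comparing $t$ with $t^*$ gives a receiver $i\in A$ and a donor $k\notin A$. By \eqref{lex}, exactly one of them lies in $B$.
\begin{itemize}
\item Suppose $i\in B$. Then $t(B)\ge\rho$ and $s(B)\le\theta$. As $t(B)>t(A)$, some $k'\in B\setminus A$ has $t_{k'}>0$. Moreover, $s_{k'}\le s(B)-s_i<\theta$, so $k'$ is a donor. The transfer from $k'$ to $i$ contradicts \eqref{lex}.
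\item Suppose $k\in B$. Then $t(B)\le\rho$, and hence $t(W)>(p-2)\rho$. So at least $p-1$ facilities $k'\in W$ have $t_{k'}>0$. By \eqref{lex}, none is a donor, so each has $s_{k'}=\theta$. This gives $p\theta=s(\I)\ge(p-1)\theta+s(A)>p\theta$.
\end{itemize}
Thus Case 1 is impossible.

\emph{Case 2: $t^*(A)<t(A)$.} Now $t(A)>\rho$ and $s(A)<\theta$. Every $i\in A$ with $t_i>0$ is a donor, and there is a receiver $k\notin A$. If $k\notin B$, then \eqref{lex} puts all these donors in $B$. Then $t(B)\ge t(A)>\rho$, so a transfer out of $B$ does not lower $f_B$, contradicting \eqref{lex}. Hence $k\in B$, and \eqref{lex} yields
\[
t(A\cap B)=0,\qquad t(B)\ge\rho,\qquad s(B)\le\theta .
\]
Consequently, every set in the support of $\mu'=\rho\nu+\theta\nu'$ is of one of two kinds:
\begin{itemize}
\item[(a)] it meets both $A$ and $B$, and misses $A\cap B$;
\item[(b)] it has at most one element in $A$ and at most one in $B$.
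\end{itemize}
Consider the distributions with mean $y$ that use only sets of these kinds and satisfy $x_B\ge x_B(\mu')$ and $x_D\ge x_D(\mu')$. Let $\mu$ maximize $x_A$ among them. It suffices to show that $x_A(\mu)=\min\{1,y(A)\}$.

If not, the support of $\mu$ contains sets $U$ and $V$ with $|U\cap A|\ge2$ and $V\cap A=\varnothing$. The set $U$ is of kind (a), so $|U\cap W|\le p-3$. The set $V$ is of kind (b), so $|V\cap W|\ge p-1$. There are thus at least two choices of $i\in U\cap A$, and at least two choices of $k\in(V\cap W)\setminus U$. We can therefore choose $i$ so that it is not the only element of $U\cap D$, and $k$ so that it is not the only element of $V\cap D$.

Move a small probability from $U$ to $(U\setminus\{i\})\cup\{k\}$, and the same probability from $V$ to $(V\setminus\{k\})\cup\{i\}$. Neither $i$ nor $k$ lies in $B$, and the new sets are of kinds (a) and (b), respectively. The mean and $x_B$ are unchanged, $x_D$ does not decrease, and $x_A$ increases. This contradicts the choice of $\mu$.
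\end{proof}

\begin{proposition}\label{prop:star}
$z_{\T^*}(y)=z^\pm_{\T^*}(y)$ for all $y\in\YL$.
\end{proposition}
\begin{proof}
We check the hypothesis of Lemma~\ref{lem:crit} for $\F_{\T^*}$. The only resolvents whose type is outside $\T^*$ come, after scaling, from
\[
\alpha_jx_j+\alpha_kx_k+x_q\le\ell_1(y)\qquad\text{and}\qquad-x_q-\alpha_rx_r\le\ell_2(y),
\]
where $j,k,q,r$ are distinct and $\alpha_j,\alpha_k,\alpha_r>0$.

Let $(x,y)$ satisfy all valid inequalities supported on $(\{j\},\{r\})$ or on $(\{k\},\{r\})$. Put $A=\I_j$, $B=\I_k$, $D=\I_q$, and $S=\I_r$. Observation~\ref{obs} gives distributions $\mu_A,\mu_B$ with mean $y$ such that $x_j\le x_A(\mu_A)$, $x_k\le x_B(\mu_B)$, and $\theta:=\max\{x_S(\mu_A),x_S(\mu_B)\}\le x_r$. Take $\mu,\mu'$ from Lemma~\ref{lem:exchange}. Then
\[
\alpha_jx_j+\alpha_kx_k-\alpha_rx_r\le\bigl[\alpha_jx_j(\mu)+\alpha_kx_k(\mu)+x_q(\mu)\bigr]+\bigl[-x_q(\mu')-\alpha_rx_r(\mu')\bigr]\le\ell_1(y)+\ell_2(y).
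\]
By Farkas' lemma, the resolvent is a nonnegative combination of members of $\F_{\T^*}$ supported on $(\{j\},\{r\})$ or $(\{k\},\{r\})$. Any such combination is conformal.
\end{proof}

\section{Limits of sign reduction}\label{sec:limits}

\subsection{Obstructions}

An \emph{obstruction for $\T$} consists of covering data without weights, a valid inequality $g:\alpha^\top x\le\ell(y)$ that is tight at some point of $\Y$, and a point $(\bar x,\bar y)\in[0,1]^\J\times\YL$ that violates $g$. We require the following property.
\begin{itemize}
\item[$(*)$] For each $K\subseteq\supp\alpha$ such that $(\alpha_j)_{j\in K}$ has type in $\T$, some distribution $\mu$ with mean $\bar y$ has $x_j(\mu)=\bar x_j$ for all $j\in K$.
\end{itemize}
Only the entries of $\bar x$ in $\supp\alpha$ matter. The obstruction is \emph{derivable in} $\T'$ if $g$ is a sum of valid inequalities with types in $\T'$.

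\begin{lemma}\label{lem:obs}
If an obstruction for $\T$ is derivable in $\T'$, then for every $M>0$ there is an instance with nonzero weights and $z^\pm_\T\ge Mz_{\T'}>0$.
\end{lemma}
\begin{proof}
Let $\Delta=\alpha^\top\bar x-\ell(\bar y)>0$ and $\varepsilon>0$. Give customer $j$ the weight $\alpha_j$. For each facility $i$, add a customer covered only by $i$. Choose the weights $c_i$ of these new customers so that $c^\top y=\varepsilon-\ell(y)$ whenever $y(\I)=p$. In the relaxation defining $z_{\T'}$, the new variables equal $y_i$, and $g$ holds. Since $g$ is tight, $z=z_{\T'}=\varepsilon$.

Extend $\bar x$ by $\bar y_i$ on the new customers, and set it to zero on the old customers of weight zero. Consider an aligned valid inequality with type in $\T$, and let $K$ be the part of its support in $\supp\alpha$. Its signs on $K$ are those of $\alpha$, so $(*)$ provides a distribution $\mu$. The inequality holds at $(x(\mu),\bar y)$. The vector $\bar x$ agrees with $x(\mu)$ on $K$ and on the new customers. On the rest of the support, the coefficients are positive and $\bar x$ vanishes. So the inequality holds at $(\bar x,\bar y)$, and $z_\T^\pm\ge\Delta$.

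Finally, replace all zero weights by $\eta>0$. This keeps $\N$, decreases neither bound, and increases $z_{\T'}$ by at most $\eta$ times the number of customers. Take $\varepsilon$ and $\eta$ small.
\end{proof}

Call $\T$ \emph{unobstructed} if no obstruction for $\T$ without side constraints is derivable in $\T$.

\subsection{Three constructions}

\begin{proposition}\label{prop:cycle}
Let $\T$ be unobstructed and $(1,2)\in\T$. Then $\cl{(1,\infty)}\subseteq\T$. If also $(3,0)\in\T$, then $\T=\mathbb Z_+^2$.
\end{proposition}
\begin{proof}
Let $a$ be odd and $m=a+b\ge3$. Take facilities $1,\dots,m$, one dummy facility for each of them, and $p=m$. Each pair $\{i,k\}\subseteq\{1,\dots,m\}$ is the covering set of one customer. At integer points, $\delta_{ik}:=2x_{ik}-y_i-y_k$ equals $|y_i-y_k|$.

Let $e_h=\{h,h+1\}$ for $h<m$ and $e_m=\{m,1\}$, and mark $a$ of these edges. Put $v_h=1-\delta_{e_h}$ if $e_h$ is marked, and $v_h=\delta_{e_h}$ otherwise. Let $g$ be $\sum_hv_h\ge1$. In the form $\alpha^\top x\le\ell(y)$, it has type $(a,b)$.

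For $h<m$, put $c_h=1-\delta_{1,h+1}$ if an odd number of $e_1,\dots,e_h$ are marked, and $c_h=\delta_{1,h+1}$ otherwise. Then $c_1=v_1$ and $c_{m-1}=1-v_m$. So $g$ is the sum of the inequalities $c_h\le c_{h-1}+v_h$ for $2\le h<m$. Each of them has one of the valid forms
\[
\delta_{ik}\le\delta_{ih'}+\delta_{h'k}\qquad\text{or}\qquad\delta_{ik}+\delta_{ih'}+\delta_{h'k}\le2,
\]
of types $(1,2)$ and $(3,0)$. The second form occurs only when $e_h$ is marked and an odd number of earlier edges are marked. In particular, it does not occur when $a=1$.

Let $\bar y_i=\frac12$ for all $i$, and choose $\bar x$ so that all $v_h$ vanish. After deleting any edge, the cycle becomes a path, and some binary $(y_1,\dots,y_m)$ has $v_h=0$ on all remaining edges. Open a dummy exactly when its facility is closed. The resulting point makes $g$ tight. Mixing it equally with its complement gives mean $\bar y$ and matches $\bar x$ on the remaining edges. Thus we have an obstruction for every class that does not contain $(a,b)$. Both claims follow, using downward closedness.
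\end{proof}

\begin{proposition}\label{prop:chain}
Let $\T$ be unobstructed and $(2,1)\in\T$. Then $\cl{(\infty,1)}\subseteq\T$.
\end{proposition}
\begin{proof}
Let $a\ge2$, $[a]=\{1,\dots,a\}$, and $p=3$. Put $L_q=\{q,q+2,q+4,\dots\}\cap[a]$ for $1\le q\le a+1$. For each $q\in[a]$ and each $L\in\{L_q,L_{q+1}\}$, create a triple of new facilities. Label them with $L$, with the odd numbers in $[a]\setminus L$, and with the even numbers in $[a]\setminus L$. This gives $2a$ disjoint triples, which together form $\I$. The labels in each triple partition $[a]$, and no label contains two consecutive numbers.

Let $C_h$ be the set of facilities whose label contains $h$. Put $A_1=C_1$ and $A_h=\I\setminus(C_{h-1}\cup C_h)$ for $2\le h\le a$. Introduce a customer for each of these sets. At integer points, $e(A):=y(A)+1-2x_A$ equals $|y(A)-1|$. Since $C_{h-1},A_h,C_h$ partition $\I$ and $p=3$, the inequality
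\[
e(C_h)\le e(C_{h-1})+e(A_h),\qquad 2\le h\le a,
\]
is valid. It has type $(2,1)$. The sum of these inequalities is $g:e(C_a)\le\sum_{h=1}^ae(A_h)$, of type $(a,1)$.

Each triple meets every $C_h$ and every $A_h$ exactly once, so it makes $g$ tight. Let $\bar y_i=\frac1{2a}$, $\bar x_{A_h}=1$, and $\bar x_{C_a}=1-\frac1{2a}$. At this point $g$ reads $\frac1a\le0$. The uniform distribution on the triples has mean $\bar y$ and matches $\bar x$ on all $A_h$.

Now fix $q\in[a]$. In the two triples created for $q$, exchange the facilities labelled $L_q$ and $L_{q+1}$. For $h\ne q$, these two facilities are both in $A_h$ or both outside it. Indeed, for $h<q$ neither label contains $h-1$ or $h$, and for $h>q$ each contains one of them. Exactly one of the two facilities lies in $C_a$. After the exchange, exactly one triple therefore misses $C_a$. The uniform distribution on the new triples matches $\bar x$ on $C_a$ and on all $A_h$ with $h\ne q$. Thus we have an obstruction for every class that does not contain $(a,1)$.
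\end{proof}

\begin{proposition}\label{prop:five}
Let $\T$ be unobstructed and $(3,0),(0,2)\in\T$. Then $(1,1)\in\T$. If also $(4,0)\in\T$ or $(0,3)\in\T$, then $(1,2)\in\T$.
\end{proposition}
\begin{proof}
Let $\I=\{1,\dots,5\}$ and $p=2$, with a customer for each set used below. At integer points, $\pi_A:=y(A)-x_A$ indicates that both open facilities lie in $A$. So the following inequalities are valid, with the types shown:
\[
\begin{array}{lll@{\qquad}lll}
\text{(a)}& y_2\le\pi_{25}+\pi_{124}+\pi_{23}&(3,0)&
\text{(d)}& 1-y_5\le\pi_{34}+\pi_{13}+\pi_{124}+\pi_{23}&(4,0)\\
\text{(b)}& \pi_{24}+\pi_{25}\le y_2&(0,2)&
\text{(e)}& \pi_{123}+\pi_{34}\le1-y_5&(0,2)\\
\text{(c)}& \pi_{123}+\pi_{15}+\pi_{25}\le y_1+y_2&(0,3)&
\text{(f)}& \pi_{13}+\pi_{15}\le y_1&(0,2)
\end{array}
\]
Consider
\[
g_1:\ \pi_{24}\le\pi_{124}+\pi_{23},\qquad g_2:\ \pi_{123}+\pi_{15}\le y_1+\pi_{124}+\pi_{23}.
\]
Then $g_1$ is (a)${}+{}$(b), while $g_2$ is both (a)${}+{}$(c) and (d)${}+{}$(e)${}+{}$(f). Both are tight at $\{1,5\}$. Both are violated by
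\[
\bar y=\bigl(\tfrac13,\tfrac13,\tfrac13,\tfrac13,\tfrac23\bigr),\qquad\bar\pi_{124}=\bar\pi_{23}=0,\qquad\bar\pi_{24}=\bar\pi_{123}=\bar\pi_{15}=\tfrac13 .
\]
In each row below, the uniform distribution on the three pairs has mean $\bar y$.
\begin{center}
\begin{tabular}{ll}
\hline
Pairs & Customers on which $\bar\pi$ is matched\\
\hline
$15,\ 25,\ 34$ & $124,\ 23,\ 15$\\
$24,\ 15,\ 35$ & $24$\\
$13,\ 25,\ 45$ & $124,\ 23,\ 123$\\
$15,\ 23,\ 45$ & $123,\ 15$\\
\hline
\end{tabular}
\end{center}
If $(1,1)\notin\T$, the first two rows verify $(*)$ for $g_1$. If $(1,2)\notin\T$, the first, third, and fourth rows verify $(*)$ for $g_2$.
\end{proof}

\subsection{Proofs of the classification theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the listed classes, the pointwise equality follows from Proposition~\ref{prop:closed}, the redundancy of the type $(2,0)$, and Proposition~\ref{prop:star}. By Lemma~\ref{lem:obs}, it remains to show that every unobstructed class $\T$ is listed.
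\begin{itemize}
\item Suppose $(0,2)\notin\T$. All types in $\T$ have $b\le1$. By Proposition~\ref{prop:chain}, $\T$ is in (i).
\item Suppose $(3,0)\notin\T$. By Proposition~\ref{prop:chain}, $(2,1)\notin\T$, so $(2,0)$ is the only possible type with $a\ge2$. By Proposition~\ref{prop:cycle}, $\T$ is in (ii).
\item Suppose $(3,0),(0,2)\in\T$. By Proposition~\ref{prop:five}, $\T\supseteq\T^*$. If $\T\ne\T^*$, then $\T$ contains one of $(4,0)$, $(2,1)$, $(1,2)$, $(0,3)$. By Proposition~\ref{prop:chain}, $(2,1)$ forces $(4,0)$. So $(1,2)\in\T$ in every case, by Proposition~\ref{prop:five}. Proposition~\ref{prop:cycle} now gives $\T=\mathbb Z_+^2$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:side}]
Sufficiency is Proposition~\ref{prop:closed}. For necessity, let $(a,b),(c,d)\in\T$ with $b,c\ge1$ and $(a+c-1,b+d-1)\notin\T$. Take a customer $0$ and disjoint sets $J_1,J_2$ of further customers. The set $J_1$ has $a$ marked and $b-1$ unmarked customers, and $J_2$ has $c-1$ marked and $d$ unmarked ones. Give each customer two private facilities and each facility a dummy, and let $p=|\I|/2$.

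At integer points, $\delta_j:=2x_j-y(\I_j)$ indicates that exactly one facility of $\I_j$ is open. Put $v_j=1-\delta_j$ for marked $j$ and $v_j=\delta_j$ for unmarked $j$. As side constraints, require that a dummy is open exactly when its facility is closed, and that
\[
v(J_1)+\delta_0\ge1,\qquad v(J_2)+1-\delta_0\ge1 .
\]
These inequalities have types $(a,b)$ and $(c,d)$. Their sum is $g:v(J_1\cup J_2)\ge1$.

Let $\bar y_i=\frac12$ and $\bar v=0$. For each $j\in J_1\cup J_2$, some point of $\Y$ has $v_j=1$ and all other entries of $v$ zero: take $\delta_0=0$ if $j\in J_1$, and $\delta_0=1$ otherwise. This point makes $g$ tight, and mixing it equally with its complement verifies $(*)$ for the sets omitting $j$. Lemma~\ref{lem:obs} completes the proof.
\end{proof}

\section{Strength and separation}\label{sec:strength}

\subsection{How larger classes strengthen the LP relaxation}

The next result shows that the classes in Theorem~\ref{thm:main} are not different descriptions of a few relaxations.

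\begin{proposition}\label{prop:strict}
Let $\T$ be listed in Theorem~\ref{thm:main}, and let $\T'$ be a class not contained in $\T\cup\{(2,0)\}$. For every $M>0$, some GMCLP instance has $z_\T\ge Mz_{\T'}>0$.
\end{proposition}
\begin{proof}
By inspection of the list, $\T'\setminus\T$ contains $(1,1)$, $(1,2)$, $(2,1)$, some $(k,0)$ with $k\ge3$, or some $(0,k)$ with $k\ge2$. Since $z_\T=z_\T^\pm$, it suffices by Lemma~\ref{lem:obs} to find an obstruction for $\T$ derivable in $\T'$. For $(1,2)$ and $(2,1)$, use the constructions in Propositions~\ref{prop:cycle} and~\ref{prop:chain}. For $(1,1)$, use $g_1$ of Proposition~\ref{prop:five}, which is the sum of $\pi_{24}\le\pi_{124}$ and $0\le\pi_{23}$.

For the other types, let $\I=\{0,\dots,n\}$ with $n\ge3$, $p=2$, and $\bar y_i=2/(n+1)$. Use the covering sets $\{0,h\}$, so that $\sum_{h=1}^n\pi_{0h}=y_0$ at integer points. Let $\mu_h$ open $\{0,h\}$ with probability $2/(n+1)$, and otherwise a uniformly random pair of the other $n-1$ facilities. Its mean is $\bar y$.

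For $(k,0)$, take $n=k$, the inequality $y_0\le\sum_h\pi_{0h}$, and $\bar\pi=0$. If $K$ omits $\{0,h\}$, then $\mu_h$ verifies $(*)$. For $(0,k)$, take $n=k+1$, the inequality $\sum_{h\le k}\pi_{0h}\le y_0$, and $\bar\pi_{0h}=\bar y_0/(k-1)$. If $K$ omits $\{0,h\}$, use the average of the $\mu_{h'}$ with $h'\le k$ and $h'\ne h$.
\end{proof}

The two-customer bound of \cite{Lv24} is at least $z_{\cl{(1,1)}}$. It can therefore exceed the bound from the aligned inequalities of $\T^*$, or of $\cl{(1,\infty)}$, by an arbitrarily large factor.

\subsection{Derived inequalities}

For $r\in\N$ and $j\in\J\setminus\N$, consider
\begin{align}
p(1-x_r)&\le\sum_{i\notin\I_r}\min\{y_i,1-x_r\},\label{one}\\
x_j+(p-1)(1-x_r)&\le y(\I_j)+\sum_{i\notin\I_j\cup\I_r}\min\{y_i,1-x_r\}.\label{pair}
\end{align}
Each stands for the linear inequalities obtained by choosing one term in every minimum. Validity is checked by taking $x_r=0$ and $x_r=1$. Inequalities of this kind occur in the extended formulation of \cite{CDG}. Here they are combined with sign reduction to describe the bound for any number of customers.

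\begin{proposition}\label{prop:explicit}
Add \eqref{one}, \eqref{pair}, and $x_j\le x_r+y(\I_j\setminus\I_r)$, for $j\in\J\setminus\N$ and $r\in\N$, to the LP relaxation of \eqref{mip}. The resulting bound is $z_\T$ for $\T=\cl{(2,0),(1,1)}$.
\end{proposition}
\begin{proof}
All these inequalities have types in $\T$, and $z_\T=z^\pm_{\cl{(1,1)}}$ by Sections~\ref{sec:closed} and~\ref{sec:exc}. So it suffices to show that a feasible point $(x,y)$ satisfies every aligned valid inequality with type in $\cl{(1,1)}$. We use Observation~\ref{obs}. Lemma~\ref{lem:two} handles the type $(1,0)$.

Fix $r\in\N$, and take $S=\I_r$ and $\theta=x_r$ in Lemma~\ref{lem:split}. Then $Z=\{t:l\le t\le u,\ t(\I)=p\rho\}$, where $l_i=\max\{0,y_i-\theta\}$, $u_i=\min\{y_i,\rho\}$ for $i\notin S$, and $u_i=0$ for $i\in S$. We have $l\le u$ because $y_i\le x_r$ on $S$. Also $l\le\rho y$, and $u(\I)\ge p\rho$ by \eqref{one}. Hence $Z\ne\varnothing$, which handles the type $(0,1)$.

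Now fix $j\notin\N$, put $A=\I_j$, and let $t$ maximize $f_A$ on $Z$. We must show that $f_A(t)\ge x_j$. We have $f_A(t)=\min\{1,y(A)\}\ge x_j$ except in two cases.
\begin{itemize}
\item $t(A)<\rho$ and $s(A)>\theta$. No transfer into $A$ is possible, so $t=l$ outside $A$ or $t=u$ on $A$. The former gives $t(A)\ge\rho y(A)$, hence $y(A)<1$ and $s(A)\le\theta$, a contradiction. The latter gives $f_A(t)=y(A\setminus S)+\theta\ge x_j$.
\item $t(A)>\rho$ and $s(A)<\theta$. Then $A$ contains a donor, so $t=u$ outside $A$. Thus $f_A(t)=\rho+y(A)-p\rho+u(\I\setminus A)\ge x_j$ by \eqref{pair}.\qedhere
\end{itemize}
\end{proof}

\begin{example}
Let $\I=\{1,2,3,4\}$ and $p=2$. Take $\I_1=\{1,2\}$, $\I_2=\{3,4\}$, $\I_3=\{3\}$, $\I_4=\{4\}$, and $w=(1,-1,1,1)$. Then $z=1$. The point with all $y_i=\frac12$ and $x=(1,\frac12,\frac12,\frac12)$ satisfies all two-customer inequalities and has value $\frac32$. Inequality \eqref{pair} for $(j,r)=(1,2)$ is $x_1-x_2\le y_1+y_2-1$, and it lowers the bound to $1$.
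\end{example}

\subsection{Separation}

The inequalities in Proposition~\ref{prop:explicit} are separated by evaluating the minima, in $O(|\I|)$ time per pair. For general classes, we have the following dichotomy.

\begin{proposition}
Fix a class $\T$. If $\T$ is finite, then $z_\T$ and $z_\T^\pm$ can be computed in polynomial time for the GMCLP. If $\T$ is infinite, computing either is NP-hard.
\end{proposition}
\begin{proof}
For finite $\T$, there are polynomially many pairs $(K^+,K^-)$, each with boundedly many customers. To optimize over the polyhedron of Observation~\ref{obs}, enumerate which of these customers are covered, together with an open facility for each covered one. Then delete the facilities that cover the others, and complete the solution greedily. The polynomial equivalence of optimization and separation for rational polyhedra \cite{GLS88} gives the claim.

An infinite class contains all $(a,0)$ or all $(0,b)$. It then contains the type of the aligned inequality $w^\top x\le z$ for every MCLP or for every MinCLP instance. The MCLP is NP-hard \cite{MZH83}. So is the MinCLP: take the edges of a graph as facilities, its vertices as customers of weight $-1$, and $p=\binom k2$. Then $z\ge-k$ exactly when the graph has a clique of size $k$.
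\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined all classes of valid inequalities, defined by their numbers of positive and negative customer coefficients, that can be restricted to the signs of the weights without weakening the LP bound of the GMCLP. Under arbitrary side constraints, these are exactly the closed classes. Under the cardinality constraint alone, the type $(2,0)$ is redundant and the class $\T^*$ appears as a further exception. The results are theoretical, and we have not tested the larger classes in a branch-and-cut code. Our counterexamples use general covering sets, so it remains open whether planar instances with a common coverage radius admit a longer list.

\end{document}
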